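# Exact Maximum Likelihood and Model Selection in Sparse Stochastic Block Models through a Convex Gromov–Wasserstein Barycenter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fit of a stochastic block model (SBM) by a penalized semi-relaxed Gromov–Wasserstein (srGW) barycenter, that is, by maximum likelihood jointly over the labels, the connectivity matrix and the number of clusters. This problem is non-convex. We prove that its global minimizer can nevertheless be computed exactly, in polynomial time and with a certificate of optimality. This holds with high probability for general SBMs as soon as the average degree exceeds a constant, although the minimizer then misclassifies linearly many nodes. The main tool is a convex relaxation in which neither the number of clusters nor the connectivity matrix appears. Used alone, this relaxation selects the model, attains the optimal misclassification exponent, and is tight down to the Chernoff–Hellinger threshold. Its guarantees allow up to $N/\log^3N$ clusters and adversarial edges.

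## 1 Introduction

Queric, Vincent-Cuaz, Bouveyron and Corneli [1] recently linked likelihood inference in stochastic block models to the srGW divergence of [2]. They propose to learn the labels, the connectivity matrix and the number of clusters in one penalized optimization problem. They prove consistency when the number of clusters is known, and support the model selection step by simulations. Dufour, Naepels and Santoro [3] obtain minimax rates for the square loss.

These statistical guarantees concern a *global* minimizer, as does the classical theory of the profile likelihood [4] and of likelihood-based model selection [5]. The available solvers are local, and whether they reach such a minimizer is left open in [3]. We ask whether the joint problem can be solved by any efficient method.

**Exact optimization in planted models.** Boppana [6] certified minimum bisections in a regime where the planted bisection is the optimum. Coja-Oghlan [7] did so down to bounded degree, using the core technique of Alon and Kahale [8]. His result is the closest precedent of our main theorem. It concerns two clusters of equal size and an objective with no unknown parameter.

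**Convex relaxations and statistical guarantees.** Abbe and Sandon [9] found the exact recovery threshold of the general SBM, and Yun and Proutière [10] the optimal misclassification exponent. Multi-stage algorithms attain these limits [10, 11, 12], in [10, 11] without knowing the parameters. They are not known to return a maximizer of the likelihood.

Semidefinite programs (SDPs) attain the limits when the connectivity matrix takes two values [13, 14, 15]. Gaudio and Prongpaophan [16] show that the standard program can fail for two asymmetric clusters. For general matrices, Giraud and Verzelen [17] analyse the relaxed $K$-means of Peng and Wei [18], with a known number of clusters and a non-sharp exponent. A trace penalty selects the number of assortative clusters in [19]. Robust algorithms with optimal rates for assortative models appear in [20, 21].

**Contributions.**

- We give a polynomial-time algorithm that solves the joint problem exactly and certifies its answer, for general SBMs from bounded degree to the dense regime (Theorem 2).
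- We introduce a convex relaxation of the srGW barycenter that performs inference and model selection at once, at the information-theoretic limits (Theorem 1).

To our knowledge, neither was available when the connectivity matrix is general and unknown.

Sections 2 and 3 describe the problem and the model. Section 4 states the results, which are proved in the appendices.

**Notation.** For a matrix $M$, $M_i$ is its $i$-th row. The operator, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|M\|$, $\|M\|_F$, $\|M\|_*$ and $\|M\|_1$. For a vector, $\|x\|$ is the Euclidean norm and $|x|$ the supremum norm. The Bernoulli Kullback–Leibler divergence is $\mathrm{kl}(p,\theta)$. For a labelling $\sigma$, $\Pi_\sigma$ is the orthogonal projector onto the vectors that are constant on its clusters.

## 2 Gromov–Wasserstein barycenters

Let $A$ be the adjacency matrix of a simple graph with $N$ nodes. The Bernoulli negative log-likelihood is a composite loss in the sense of [22]:
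$$\ell(x,\theta)=u(\theta)-x\,y(\theta),\qquad u(\theta)=-\log(1-\theta),\qquad y(\theta)=\log\frac{\theta}{1-\theta}.$$
Fix $\zeta\in(0,1/4]$, $\rho\in(0,1-\zeta]$ and $\lambda>0$, and set $d=N\rho$. The penalized srGW barycenter problem is to minimize
$$\mathcal J(T,\Theta)=N^2\sum_{i\ne j}\sum_{a,b}\ell(A_{ij},\Theta_{ab})\,T_{ia}T_{jb}+\lambda N\,\|T^\top\mathbf 1\|_0. \tag{1}$$
The minimum is over all $k\ge1$, all $T\in\mathbb R_+^{N\times k}$ with $T\mathbf 1=\mathbf 1/N$, and all symmetric $\Theta\in[\zeta\rho,\rho]^{k\times k}$. The penalty counts the occupied clusters, whereas [1] uses an $\ell_{1/2}$ surrogate of this count.

Draw the label of each node $i$ independently from $NT_i$. This preserves the first term of (1) in expectation and cannot increase the second. Hence the minimum is attained at a labelling $\sigma$, and we then write $\mathcal J(\sigma,\Theta)$.

Given $\sigma$, the block densities clipped to $[\zeta\rho,\rho]$ form an optimal $\Theta$. They lie in the finite set $\mathcal G$ consisting of $\zeta\rho$, $\rho$, and the fractions between them with denominator at most $N^2$.

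## 3 Stochastic block models

Let $z\in[K]^N$ have cluster sizes $N_a$, and let $n=\min_aN_a$. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}=\Theta^*_{z_iz_j}$. The same formula defines $P_{ii}$. The Chernoff information between clusters $a$ and $b$ is
$$I_{ab}=\max_{\omega\in[0,1]}\ -\sum_gN_g\log\Big((\Theta^*_{ag})^{1-\omega}(\Theta^*_{bg})^{\omega}+(1-\Theta^*_{ag})^{1-\omega}(1-\Theta^*_{bg})^{\omega}\Big).$$
Put $I=\min_{a\ne b}I_{ab}$, and $I=d$ if $K=1$.

**Assumptions.** For a constant $C_*$ specified in each statement:

- **A1.** $\Theta^*_{ab}\in[2\zeta\rho,(1-\zeta)\rho]$ for all $a,b$.
- **A2.** $n\ge\log^3N$ and $\log N\ge C_*$.
- **A3.** $I\ge C_*\log(2+d)$.
- **A4.** $C_*\le\lambda\le nI/(C_*N)$.

Neither assortativity nor full rank is required. Suppose that $\Theta^*/\rho$ is a fixed matrix with distinct rows and that the cluster proportions are fixed. Then $I\asymp d$, so A3 and A4 hold once $\lambda$ and $d/\lambda$ exceed a constant.

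We write $\Pi=\Pi_z$ and $\Pi^\perp=\mathrm{Id}-\Pi$. The oracle estimator is $\bar P=\Pi A\Pi$, with block values $\bar\Theta_{ab}$. The error of a labelling $\sigma\in[K]^N$ is
$$\mathrm{err}(\sigma,z)=\min_{\pi}\sum_a\frac{\#\{i:z_i=a,\ \pi(\sigma_i)\neq a\}}{N_a},$$
where $\pi$ ranges over permutations. It dominates the fraction of misclassified nodes.

## 4 Convex Gromov–Wasserstein inference for SBMs

### 4.1 A barycenter without cluster indices

We describe a fit by two objects indexed by nodes only. The first is the transport plan glued to its own transpose, an $N\times N$ matrix $B$. The second gives, for each pair of nodes, the law $\mu_{ij}$ of its fitted connectivity.

A pair $(B,\mu)$ is *feasible* if $B\succeq0$, $B_{ij}\ge0$, $B\mathbf 1=\mathbf 1$, the $\mu_{ij}=\mu_{ji}$ are probability measures on $\mathcal G$, and the following holds for both $f=u$ and $f=y$. With $F=(\int f\,d\mu_{ij})_{ij}$, there is a matrix $S$ such that
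$$\begin{pmatrix}B&F\\F&S\end{pmatrix}\succeq0,\qquad \operatorname{tr}S\le\sum_{i,j}\int f^2\,d\mu_{ij}. \tag{2}$$
We write $U$ and $Y$ for the two matrices $F$. The relaxation is
$$\min_{(B,\mu)\text{ feasible}}\ \Phi(B,\mu):=\sum_{i,j}(U_{ij}-A_{ij}Y_{ij})+\lambda N\operatorname{tr}B. \tag{3}$$
This is an SDP of polynomial size. The constraints on $B$ come from [18], and (2) is a matrix perspective constraint in the spirit of [23]. The new step is to apply it to both parts of the composite loss and to tie them together through $\mu$.

A fit $(\sigma,\Theta)$ with entries in $\mathcal G$ has the feasible *lift* $B=\Pi_\sigma$, $\mu_{ij}=\delta_{\Theta_{\sigma_i\sigma_j}}$. Indeed $F=BF$, so $S=F^2$ satisfies (2). At this point
$$\Phi-\operatorname{tr}U=\mathcal J(\sigma,\Theta).$$
The lift of $(z,\bar\Theta)$ is denoted $(\Pi,\bar\mu)$.

From a solution $(\hat B,\hat\mu)$ of (3) we read off three estimators:

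- $\hat P_{ij}=\int\theta\,d\hat\mu_{ij}$;
- $\hat K$, the rank of the spectral projector $Q$ of $\hat B$ on its eigenvalues above $1/2$;
- $\hat z$, a 10-approximate $\hat K$-means clustering of the rows of $Q$, computable in polynomial time [24].

### 4.2 Theoretical analysis

For a feasible pair, define the nonnegative quantities
$$D_{ij}=\int\mathrm{kl}(\bar P_{ij},\theta)\,d\mu_{ij},\qquad \mathcal D=\sum_{i,j}D_{ij},\qquad s=\operatorname{tr}\Pi(\mathrm{Id}-B),\qquad t=\operatorname{tr}\Pi^\perp B.$$
Here $s$ measures how much $B$ mixes true clusters, and $t$ how much it splits them. Since $0\preceq B\preceq\mathrm{Id}$,
$$\operatorname{tr}B-K=t-s,\qquad\|B-\Pi\|_F^2\le s+t,\qquad\operatorname{tr}(B-B^2)\le s+t. \tag{4}$$
Below, $\varepsilon\in(0,1/2]$ and $\kappa$ is a large universal constant. The letters $C,c$ denote positive constants such that $C$ and $1/c$ are bounded by a universal power of $1/\zeta$.

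**Proposition 1.** *Assume A1–A4 with $C_*\ge(\zeta\varepsilon)^{-\kappa}$. With probability at least $1-CN^{-\varepsilon/16}$, the pair $(\Pi,\bar\mu)$ is feasible and every feasible pair satisfies $s\le C\mathcal D/(nI)$ and*
$$\Phi(B,\mu)-\Phi(\Pi,\bar\mu)\ \ge\ c\varepsilon\,\mathcal D+\frac{\lambda N}{2}(s+t)-R. \tag{5}$$
*Here $R=CNe^{-(1-\varepsilon/2)I}$, and one can take $R=0$ if $I\ge(1+\varepsilon)\log N$.*

*Proof.* See Appendices A.1–A.3. ∎

**Theorem 1.** *Under the same assumptions, with probability at least $1-CN^{-\varepsilon/16}$:*

*(a) If $I\ge(1+\varepsilon)\log N$, then $(\Pi,\bar\mu)$ is the unique solution of (3).*

*(b) Let an adversary who sees $A$ and $z$ edit $m\le\lambda N/C_*$ edges, possibly none. Every solution of (3) for the edited graph has $\hat K=K$ and*
$$\mathrm{err}(\hat z,z)\le e^{-(1-\varepsilon)I}+\frac{C_*m}{nI},\qquad\|\hat P-\bar P\|_F^2\le\rho\big(Ne^{-(1-\varepsilon)I}+C_*m\big).$$

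*Proof.* See Appendix A.4. ∎

For fixed $K$ and $1\ll d\ll N$, the exponent $I$ matches the lower bound of [10]. At logarithmic degree, no tuning is needed.

**Corollary 1.** *Solve (3) with*
$$\zeta=(\log\log N)^{-2},\qquad\rho=\frac{\log N\,\log\log N}{N},\qquad\lambda=\sqrt{\log N}.$$
*Let $\Theta^*=\Theta^0\log N/N$ and $N_a/N\to\alpha_a>0$, with $K$ fixed and $\Theta^0$ a fixed matrix with positive entries. Suppose that*
$$\min_{a\ne b}\max_{\omega\in[0,1]}\sum_g\alpha_g\Big((1-\omega)\Theta^0_{ag}+\omega\Theta^0_{bg}-(\Theta^0_{ag})^{1-\omega}(\Theta^0_{bg})^\omega\Big)>1.$$
*Then $(\Pi,\bar\mu)$ is the unique solution with probability tending to one.*

*Proof.* The left-hand side is the limit of $I/\log N$. For fixed $\varepsilon$, $(\zeta\varepsilon)^{-\kappa}$ grows like a power of $\log\log N$. Hence A1–A4 hold for large $N$, and Theorem 1(a) applies. ∎

When that left-hand side is below 1, exact recovery is impossible even with known parameters [9].

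**Remark 1.** Theorem 1 lets $K$ grow. For equal clusters with connectivities $p$ and $q$, the window A4 is non-empty when $n^2(p-q)^2\gtrsim Np$, which is the Kesten–Stigum scale. For a dense model with equal clusters and independent uniform entries in $\Theta^*$, one has $I\asymp N$, and $K$ may reach $N/\log^3N$.

### 4.3 Exact optimization and selection of $K$

At bounded degree a positive fraction of the nodes are isolated, so no estimator recovers $z$ when $K\ge2$. To solve (1) we therefore use the relaxation twice. It first finds a reference fit, and later certifies that no distant fit is better, whatever its number of clusters. The intermediate steps adapt the core technique of [7, 8].

Let $h=20\sqrt{d\log d}$. For a labelling $\sigma$, let $x_i(\sigma)$ be the vector counting the neighbours of $i$ in each cluster. Define the centres $\nu_a(\sigma,\Theta)=(\#\sigma^{-1}(g)\,\Theta_{ag})_g$.

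Given $(\sigma,\nu,r)$, call $i$ a *seed* if $|x_i(\sigma)-\nu_{\sigma_i}|>r$. The set $V(\sigma,\nu,r)$ is obtained from the seeds by repeatedly adding any node with at least $h$ neighbours in the current set.

> **Algorithm 1.** Input: $A,\zeta,\rho,\lambda$.
>
> 1. Solve (3) and compute $\hat K,\hat z,\hat P$. Let $\hat\Theta$ be the averages of $\hat P$ over the blocks of $\hat z$. Return FAIL if a cluster is empty.
> 2. Starting from $\hat z$, apply $\lceil\log_2N\rceil$ times the parallel update $\sigma_i\leftarrow\arg\min_a|x_i(\sigma)-\nu_a(\hat z,\hat\Theta)|$. Call the result $\tilde z$. Set $\tilde\nu=\nu(\tilde z,\hat\Theta)$, $\tilde P_{ij}=\hat\Theta_{\tilde z_i\tilde z_j}$ and $V=V(\tilde z,\tilde\nu,3h)$.
> 3. Return FAIL unless all of the following hold:
>    - each of the $\hat K$ clusters of $\tilde z$ has at least $\zeta N/2$ nodes;
>    - $|\tilde\nu_a-\tilde\nu_b|\ge40h/\zeta^2$ for $a\ne b$;
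>    - $\|(A-\tilde P)_{V^c\times V^c}\|\le h/2$;
>    - each component of the graph induced on $V$ has at most $\log N$ nodes.
> 4. Minimize $\mathcal J$ over the fits with $\hat K$ non-empty clusters that agree with $\tilde z$ outside $V$. Let $\mathcal J_0$ be the minimum.
> 5. Over the feasible pairs with $\Phi-\operatorname{tr}U\le\mathcal J_0$, maximize the affine function
> $$\Psi=d\big(\operatorname{tr}B+\hat K-2\langle B,\Pi_{\tilde z}\rangle\big)+\sum_{i,j}\int(\theta-\tilde P_{ij})^2d\mu_{ij}.$$
> Return the fit of Step 4 if the maximum is at most $\sqrt d/4$, and FAIL otherwise.

**Theorem 2.** *Fix $\zeta$ and $\varepsilon$. There are constants $d_0$ and $C_*$, depending only on them, with the following properties.*

*(a) If $d\ge d_0$, then on every graph Algorithm 1 runs in time $N^{O(\zeta^{-2})}$. It returns either FAIL or a global minimizer of (1) over all $k$, $T$ and $\Theta$.*

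*(b) Under A1–A4 and $n\ge\zeta N$, with probability $1-o(1)$ as $N\to\infty$, it does not fail. Its output then has exactly $K$ clusters and misclassifies at most $Ne^{-(1-\varepsilon)I}$ nodes.*

*Proof.* See Appendix B. ∎

**Remark 2.** A cluster can be split without changing the likelihood. So in case (b) the output also minimizes the unpenalized loss over plans with $K$ columns. It is therefore the estimator whose consistency is studied in [1], and the profile likelihood estimator of [4], with connectivities in $[\zeta\rho,\rho]$.

**Remark 3.** The SDPs need only be solved to inverse-polynomial accuracy. An objective error $\eta$ in (3) replaces $m$ by $m+\eta$ in Theorem 1(b). In Step 5, any upper bound within 1 of the maximum can be used.

## 5 Conclusion and perspectives

The one-shot problem proposed in [1], with the number of clusters as penalty, is exactly solvable on typical SBM graphs, far below the exact recovery threshold. Above that threshold a single convex program returns the true partition and the oracle connectivities.

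The constants are large, the running time of Algorithm 1 is impractical, and the entries of $\Theta^*$ must be of comparable size. Because of A3, the sharp constant in Theorem 1(a) is reached only for degrees up to a small power of $N$. We have not analysed the $\ell_{1/2}$ penalty or the block coordinate descent of [1].

## References

[1] S. Queric, C. Vincent-Cuaz, C. Bouveyron, M. Corneli. Bridging maximum likelihood and optimal transport for efficient inference and model selection in stochastic block models. arXiv:2605.28488.

[2] C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, N. Courty. Semi-relaxed Gromov–Wasserstein divergence with applications on graphs. arXiv:2110.02753.

[3] C. Dufour, U. Naepels, L. V. Santoro. Network learning with semi-relaxed Gromov–Wasserstein. arXiv:2606.02223.

[4] P. Bickel, A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS*, 2009.

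[5] Y. X. R. Wang, P. Bickel. Likelihood-based model selection for stochastic block models. arXiv:1502.02069.

[6] R. Boppana. Eigenvalues and graph bisection: an average-case analysis. *FOCS*, 1987.

[7] A. Coja-Oghlan. A spectral heuristic for bisecting random graphs. *Random Structures & Algorithms*, 2006.

[8] N. Alon, N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.*, 1997.

[9] E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

[10] S.-Y. Yun, A. Proutière. Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*, 2016.

[11] E. Abbe, C. Sandon. Recovering communities in the general stochastic block model without knowing the parameters. arXiv:1506.03729.

[12] B. Liu, J. Wang, M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

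[13] B. Hajek, Y. Wu, J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. arXiv:1502.07738.

[14] A. Perry, A. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605.

[15] Y. Fei, Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. arXiv:1904.09635.

[16] J. Gaudio, P. Prongpaophan. Semidefinite programming for the asymmetric stochastic block model. Preprint, 2025.

[17] C. Giraud, N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.

[18] J. Peng, Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.

[19] B. Yan, P. Sarkar, X. Cheng. Provable estimation of the number of blocks in block models. *AISTATS*, 2018.

[20] A. Liu, A. Moitra. Minimax rates for robust community detection. arXiv:2207.11903.

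[21] J. Ding, Y. Hua, K. Lindberg, D. Steurer, A. Storozhenko. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613.

[22] G. Peyré, M. Cuturi, J. Solomon. Gromov–Wasserstein averaging of kernel and distance matrices. *ICML*, 2016.

[23] D. Bertsimas, R. Cory-Wright, J. Pauphilet. A new perspective on low-rank optimization. *Math. Programming*, 2023.

[24] T. Kanungo et al. A local search approximation algorithm for k-means clustering. *Comput. Geom.*, 2004.

[25] C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 2017.

[26] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

## A Proofs for the convex program

We use the standard bounds, valid for $p\in[0,1]$ and $\theta\in(0,1)$,
$$\frac{(p-\theta)^2}{2\max(p,\theta)}\le\mathrm{kl}(p,\theta)\le\frac{(p-\theta)^2}{\theta(1-\theta)}, \tag{6}$$
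and the identity
$$\ell(x,\theta)-\ell(x,p)=\mathrm{kl}(p,\theta)-(x-p)\big(y(\theta)-y(p)\big). \tag{7}$$
On $[\zeta\rho,\rho]$ we have $0<u'\le C$ and $1/\rho\le y'\le C/\rho$. In particular, $y$ varies by at most $C$ there.

Write $W=A-P$, $\bar U=u(\bar P)$, $\bar Y=y(\bar P)$ and $Y^*=y(P)$, with functions applied entrywise. For $z_i=a$ and $z_l=b$, set
$$L_{ab}=\sum_j\mathrm{kl}(\bar P_{ij},\bar P_{lj}),\qquad\xi_{ib}=\langle A_i-\bar P_i,\ \bar Y_l-\bar Y_i\rangle.$$
Define $L^*_{ab}$ and $\xi^*_{ib}$ in the same way from $P$ and $Y^*$.

### A.1 Consequences of the constraint

**Lemma A.1.** *Suppose that $\bar\Theta$ has entries in $[\zeta\rho,\rho]$ and that $(B,\mu)$ is feasible. For $f\in\{u,y\}$, let $\bar F=f(\bar P)$ and $v_f=\sum_{i,j}\int(f-\bar F_{ij})^2d\mu_{ij}$. Then $v_u\le C\rho\mathcal D$, $v_y\le C\mathcal D/\rho$, and*
$$\|F-\bar F\|_F^2\le v_f,\qquad\|F-BF\|_F^2\le(s+t)v_f,\qquad\|\Pi^\perp(F-B\bar F)\|_*^2\le t\,v_f. \tag{8}$$
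*Moreover, for a constant $C_1$,*
$$\sum_{i,l}B_{il}L_{z_iz_l}\le C_1\mathcal D. \tag{9}$$

*Proof.* The bounds on $v_u$ and $v_y$ follow from (6).

By a Schur complement, (2) gives a matrix $G$ with $F=B^{1/2}G$ and $\|G\|_F^2\le\sum\int f^2d\mu_{ij}$. Hence
$$v_f\ge\|G\|_F^2-2\langle F,\bar F\rangle+\|\bar F\|_F^2.$$
Expanding the squares shows that the right-hand side equals each of
$$\|F-\bar F\|_F^2+\|(\mathrm{Id}-B)^{1/2}G\|_F^2\qquad\text{and}\qquad\|G-B^{1/2}\bar F\|_F^2+\|(\mathrm{Id}-B)^{1/2}\bar F\|_F^2.$$
All four terms are therefore at most $v_f$. The first term gives the first bound in (8).

For the second bound, write $F-BF=(B-B^2)^{1/2}(\mathrm{Id}-B)^{1/2}G$ and use (4).

For the third, write $\Pi^\perp(F-B\bar F)=\Pi^\perp B^{1/2}(G-B^{1/2}\bar F)$ and note that $\|\Pi^\perp B^{1/2}\|_F^2=t$.

Finally, since $B$ is symmetric and stochastic,
$$\sum_{i,l}B_{il}\|\bar Y_i-\bar Y_l\|^2=2\|(\mathrm{Id}-B)^{1/2}\bar Y\|_F^2\le2v_y.$$
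By (6), $L_{z_iz_l}\le C\rho\|\bar Y_i-\bar Y_l\|^2$, and (9) follows. ∎

Inequality (9) loses a constant factor. The next lemma recovers the sharp constant on any small set of rows. This is where the constraint on $u$ is needed.

**Lemma A.2.** *In the setting of Lemma A.1, let $X$ be a set of at most $1/\rho$ nodes, and let $\chi=\sum_{z_i\ne z_l}B_{il}$. Then*
$$2\sum_{i\in X}\sum_lB_{il}L_{z_iz_l}\le\mathcal D+C\chi+C\sqrt{N(s+t)\mathcal D}.$$

*Proof.* By (7), $D_{ij}=(U-\bar U)_{ij}-\bar P_{ij}(Y-\bar Y)_{ij}$. For both $F=U$ and $F=Y$, substitute
$$F-\bar F=(B\bar F-\bar F)+B(F-\bar F)+(F-BF).$$
This gives
$$\begin{aligned}D_{ij}={}&\sum_lB_{il}\,\mathrm{kl}(\bar P_{ij},\bar P_{lj})+\sum_lB_{il}D_{lj}\\&+\sum_lB_{il}(\bar P_{lj}-\bar P_{ij})(Y-\bar Y)_{lj}+\big[(U-BU)_{ij}-\bar P_{ij}(Y-BY)_{ij}\big].\end{aligned}$$
Sum over $i\in X$ and $j\notin X$. Since $D$ is symmetric and nonnegative, the left-hand side sums to at most $\mathcal D/2$. We treat the four terms on the right in turn.

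1. Each divergence is at most $C\rho$ and vanishes when $z_i=z_l$. So the first term sums to at least $\sum_{i\in X}\sum_lB_{il}L_{z_iz_l}-C\rho\,\#X\,\chi$.

2. The second term is nonnegative.

3. The third term sums to $\langle B,\Gamma\rangle$, where
$$\Gamma_{il}=\mathbf 1_{i\in X}\sum_{j\notin X}(\bar P_{lj}-\bar P_{ij})(Y-\bar Y)_{lj}.$$
Since $\Gamma_{il}=0$ when $z_i=z_l$, we have $\langle B,\Gamma\rangle=\langle B-\Pi,\Gamma\rangle$. By Cauchy–Schwarz and (8), $\|\Gamma\|_F^2\le\#X\,N\rho^2v_y\le CN\mathcal D$. By (4), $|\langle B,\Gamma\rangle|\le C\sqrt{N(s+t)\mathcal D}$.

4. By (8), the fourth term sums in absolute value to at most
$$\sqrt{N\#X}\,\sqrt{s+t}\,\big(\sqrt{v_u}+\rho\sqrt{v_y}\big)\le C\sqrt{N(s+t)\mathcal D}.\qquad∎$$

### A.2 Probabilistic estimates

Taking $\omega=1/2$ in the definition of $I_{ab}$ gives $I_{ab}\ge\|P_i-P_l\|^2/(8\rho)\ge cL^*_{ab}$. If $\omega_{ab}$ attains the maximum, Jensen's inequality gives $I_{ab}\le\omega_{ab}L^*_{ab}$. Together with A4, this yields
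$$I_{ab}\le L^*_{ab}\le CI_{ab},\qquad\omega_{ab}\ge c,\qquad I\le Cd,\qquad K\le \frac Nn\le \frac I{C_*^2},\qquad n\rho\ge1. \tag{10}$$

We use two tools. The first is a special case of [25, Theorem 2.1]. With probability at least $1-1/N$, the following holds for every set of at most $10N/d$ nodes. If $A^\circ$ is obtained by deleting the edges at these nodes and has maximal degree $d'$, then $\|A^\circ-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$.

The second concerns a statistic $H\ge0$ that changes by at most $C$ when one edge is flipped. If $\mathbb EH\le Ne^{-x}$, $d\le e^x$ and $1/x\le\eta\le1$, then
$$\mathbb P\big(H>Ne^{-(1-\eta)x}\big)\le CN^{-\eta/4}. \tag{11}$$
For $x\ge\frac14\log N$, this is Markov's inequality. Otherwise, Efron–Stein gives $\operatorname{Var}H\le CNd$, and Chebyshev's inequality bounds the probability by $Ce^{3x}/N$.

Let $\delta=c\varepsilon$ with $c$ small, and define
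$$X=\Big\{i:\ \xi_{ib}>\frac{\delta}{8C_1}L_{z_ib}\text{ for some }b\Big\},\qquad\Xi=\sum_i\max_b\big(\xi_{ib}-(1-\delta)L_{z_ib}\big)_+.$$

**Lemma A.3.** *With probability at least $1-CN^{-\varepsilon/16}$:*

1. *$\bar\Theta$ has entries in $\mathcal G$, and $L_{ab}\ge I/2$ for $a\ne b$.*
2. *$\#X\le1/\rho$.*
3. *There is a graph $A^\circ$, equal to $A$ between nodes of degree at most $2d$, with $\|A^\circ-P\|\le C\sqrt d$.*
4. *$\Xi+\|A-A^\circ\|_1\le CNe^{-(1-\varepsilon/2)I}$, and the left-hand side is zero if $I\ge(1+\varepsilon)\log N$.*

*Proof.* *Comparison with the true parameters.* Since $n\rho\ge1$, Bernstein's inequality shows that with probability at least $1-1/N$, for all $i,a,g$,
$$\Big|\sum_{j:z_j=g}W_{ij}\Big|\le C\sqrt{N_g\rho}\,\log N,\qquad|\bar\Theta_{ag}-\Theta^*_{ag}|\le C\sqrt{\frac{\rho\log N}{N_aN_g}}. \tag{12}$$
By A2, the last bound is at most $C\rho/\log N\le\zeta\rho$. So $\bar\Theta$ has entries in $\mathcal G$.

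Using $n\ge\log^3N$, (12) also gives, for all $i,l$,
$$\|\bar P_l-P_l\|^2\le CK\rho,\qquad|\langle W_i,\bar Y_l-Y^*_l\rangle|\le CK.$$
On $[\zeta\rho,\rho]^2$, both partial derivatives of $\mathrm{kl}(p,\theta)$ are bounded by $C|p-\theta|/\rho$. So for $z_i=a\ne b$, Cauchy–Schwarz and (10) give
$$|\xi_{ib}-\xi^*_{ib}|+|L_{ab}-L^*_{ab}|\le C\Big(K+\sqrt{KL^*_{ab}}\Big)\le CL^*_{ab}/C_*. \tag{13}$$
This proves item 1.

*Size of $X$.* By (13), each $i\in X$ has $\xi^*_{ib}>\delta L^*_{z_ib}/(16C_1)$ for some $b\ne z_i$. The variable $\xi^*_{ib}$ is a sum of independent terms bounded by $C$. Its variance is at most $CL^*_{z_ib}$. Its mean comes only from the term $j=i$ and is at most $C$.

By Bernstein's inequality and A3, the expected number of such nodes is at most $NKe^{-c\delta^2I}\le N/d^2$. Item 2 follows from (11) with $\eta=1/2$.

*Bound on $\Xi$.* By (13),
$$\Xi\le\Xi^*:=\sum_i\max_b\big(\xi^*_{ib}-(1-2\delta)L^*_{z_ib}\big)_+.$$
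By (7), $\xi^*_{ib}-L^*_{ab}$ is the log-likelihood ratio of label $b$ against label $a=z_i$ for row $i$. Therefore
$$\mathbb E\exp\big(\omega_{ab}(\xi^*_{ib}-L^*_{ab})\big)\le\zeta^{-2}e^{-I_{ab}},$$
where the factor $\zeta^{-2}$ accounts for $j=i$. Now use $\mathbf 1_{x>0}\le e^{\omega x}$, $x_+\le e^{\omega x}/\omega$ and (10). Both $\mathbb P(\Xi^*>0)$ and $\mathbb E\,\Xi^*$ are at most
$$CNKe^{-(1-C\delta)I}\le Ne^{-(1-\varepsilon/4)I}.$$
If $I\ge(1+\varepsilon)\log N$, this is at most $N^{-\varepsilon/2}$. In general, apply (11) with $\eta=\varepsilon/4$.

*Large degrees.* Let $w=\sum_i(\deg i-2d-I)_+$. Since $\mathbb Ee^{\deg i}\le e^{2d}$, both $\mathbb P(w>0)$ and $\mathbb Ew$ are at most $Ne^{-I}$. So $w$ obeys the same bounds as $\Xi^*$.

Obtain $A^\circ$ by deleting the edges at nodes of degree above $4d+2I$. There are at most $w/(2d)\le N/d$ such nodes, and $\|A-A^\circ\|_1\le4w$. The result of [25], together with $\|\mathbb EA-P\|\le\rho$, completes items 3 and 4. ∎

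### A.3 Proof of Proposition 1

Work on the event of Lemma A.3. By (9), $\chi\le C\mathcal D/I$, and so
$$s=\sum_a\frac1{N_a}\sum_{z_i=a\ne z_l}B_{il}\le\frac\chi n\le\frac{C\mathcal D}{nI}. \tag{14}$$
By (4), (7) and $\langle A-\bar P,\bar Y\rangle=0$,
$$\Phi(B,\mu)-\Phi(\Pi,\bar\mu)=\mathcal D-\langle A-\bar P,Y\rangle+\lambda N(t-s). \tag{15}$$

We have $A-\bar P=W-\Pi W\Pi$. Since $W$ and $Y$ are symmetric,
$$\langle A-\bar P,Y\rangle=\langle W,\Pi^\perp Y(\mathrm{Id}+\Pi)\rangle.$$
Write $Y=B\bar Y+E$. Since $\bar Y\Pi=\bar Y$, the part $B\bar Y$ contributes
$$2\langle W,\Pi^\perp B\bar Y\rangle=2\langle A-\bar P,(B-\mathrm{Id})\bar Y\rangle=2\sum_{i,l}B_{il}\,\xi_{iz_l}.$$

The entries of $E$ are bounded by $C$, and hence so are those of $\Pi^\perp E(\mathrm{Id}+\Pi)$. Split $W=(A^\circ-P)+(A-A^\circ)$. By (8), the part $E$ contributes at most
$$C\sqrt d\,\sqrt{t\,v_y}+C\|A-A^\circ\|_1\le C\sqrt{Nt\mathcal D}+C\|A-A^\circ\|_1.$$

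It remains to bound $2\sum B_{il}\xi_{iz_l}$. By (9), the rows outside $X$ contribute at most $\delta\mathcal D/4$. By Lemma A.2, the rows in $X$ contribute at most
$$2(1-\delta)\sum_{i\in X}\sum_lB_{il}L_{z_iz_l}+2\Xi\ \le\ \Big(1-\delta+\frac CI\Big)\mathcal D+C\sqrt{N(s+t)\mathcal D}+2\Xi.$$
Thus (15) is at least
$$\Big(\frac{3\delta}4-\frac CI\Big)\mathcal D-C\sqrt{N(s+t)\mathcal D}+\lambda N(s+t)-2\lambda Ns-R.$$
We absorb three terms, using A3, the lower bound in A4, and the upper bound in A4 with (14), respectively:
$$\frac CI\le\frac\delta8,\qquad C\sqrt{N(s+t)\mathcal D}\le\frac\delta8\mathcal D+\frac{\lambda N}2(s+t),\qquad2\lambda Ns\le\frac\delta4\mathcal D.$$
This proves (5). ∎

### A.4 Proof of Theorem 1

The rounding step is standard; compare [26, Lemma 5.3].

**Lemma A.4.** *Let $z'$ be a labelling with $K'$ non-empty clusters, and let $\sigma\in[K']^N$. If $M_i$ depends only on $\sigma_i$ and $\|M-\Pi_{z'}\|_F^2<1/4$, then $\mathrm{err}(\sigma,z')\le4\|M-\Pi_{z'}\|_F^2$.*

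*Proof.* Let $N'_a$ be the cluster sizes of $z'$. Distinct rows of $\Pi_{z'}$ are at squared distance $1/N'_a+1/N'_b$. So the balls of radius $1/(2\sqrt{N'_a})$ around them are disjoint.

Call $i$ bad if $M_i$ lies outside the ball of its own cluster. The proportions of bad nodes in the clusters sum to at most $4\|M-\Pi_{z'}\|_F^2<1$. So each cluster contains a good node. Good nodes from different clusters have different $\sigma$-labels. As there are only $K'$ labels, the good nodes of each cluster share one label. ∎

(a) When $R=0$, (5) forces $\mathcal D=s=t=0$ at any solution. Hence $B=\Pi$ and $\mu=\bar\mu$.

(b) Editing $m$ edges changes the left-hand side of (5) by at most $Cm$. Any solution therefore satisfies
$$\varepsilon\mathcal D+\lambda N(s+t)\le C(R+m).$$
By (4), $\|\hat B-\Pi\|<1/2$, so $\hat K=K$.

Since $\mathrm{Id}-\hat B\succeq(\mathrm{Id}-Q)/2$, we get $\|Q-\Pi\|_F^2=2\operatorname{tr}\Pi(\mathrm{Id}-Q)\le4s$. The matrix $M$ of $K$-means centres then satisfies $\|M-Q\|_F^2\le40s$, so $\|M-\Pi\|_F^2\le70s$.

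By (14), $s\le C(R+m)/(\varepsilon nI)$, which is below $1/280$ by A4. Lemma A.4 gives the error bound. The last claim follows from $\|\hat P-\bar P\|_F^2\le2\rho\mathcal D$. ∎

## B Proof of Theorem 2

In this appendix, constants may depend on $\zeta$ and $\varepsilon$. We take $d_0$ large, and then $C_*$ large. By A3 and (10), $d\ge d_0$ also holds in part (b).

### B.1 Running time and correctness on every graph

After Step 3 we have $\hat K\le2/\zeta$. The minimum of $\mathcal J(\sigma,\cdot)$ depends only on the cluster sizes and the block edge counts of $\sigma$. Once the labels outside $V$ are fixed, these statistics are a constant plus a sum of contributions from the components of $V$.

Each component has at most $\hat K^{\log N}$ labellings, and the statistics take $N^{O(\hat K^2)}$ values. Dynamic programming over the components lists every attainable value with a witness. This carries out Step 4 in the stated time. The other steps are polynomial.

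**Lemma B.1.** *Suppose that Step 3 is passed. Let $(\sigma,\Theta)$ be a global minimizer of (1) whose lift has $\Psi\le\sqrt d/4$. Then $\sigma$ has $\hat K$ clusters and, after relabelling, agrees with $\tilde z$ outside $V$.*

*Proof.* At the lift,
$$\Psi=d\,\|\Pi_\sigma-\Pi_{\tilde z}\|_F^2+\sum_{i,j}(\Theta_{\sigma_i\sigma_j}-\tilde P_{ij})^2.$$
Projectors at distance less than 1 have equal rank, so $\sigma$ has $\hat K$ clusters. By Lemma A.4, after relabelling, the set $\Delta=\{i:\sigma_i\ne\tilde z_i\}$ has at most $N/\sqrt d$ nodes. Corresponding clusters thus share at least $\zeta N/4$ nodes. It follows that $N|\Theta_{ab}-\hat\Theta_{ab}|\le Cd^{1/4}$.

Take $i\in\Delta\setminus V$, and put $a=\tilde z_i$, $b=\sigma_i$ and $x=x_i(\sigma)$. Let $n_g\ge\zeta N/4$ be the size of cluster $g$ of $\sigma$ without $i$. For each label $a'$, set $\nu'_{a'}=(n_g\Theta_{a'g})_g$. The bounds above give $|\nu'_{a'}-\tilde\nu_{a'}|\le h$. Since $i$ is not a seed, $\deg i\le d+3h\hat K\le2d$.

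Moving $i$ to cluster $a$ cannot decrease $\mathcal J$. With (6), this gives
$$\frac{|x-\nu'_b|^2}{4d}\le\sum_gn_g\,\mathrm{kl}\Big(\frac{x_g}{n_g},\Theta_{bg}\Big)\le\sum_gn_g\,\mathrm{kl}\Big(\frac{x_g}{n_g},\Theta_{ag}\Big)\le\frac{8\,|x-\nu'_a|^2}{\zeta^4d}.$$
Let $e$ be the number of neighbours of $i$ in $\Delta$. Then $|x-\nu'_a|\le e+4h$, and so
$$(40\zeta^{-2}-2)h\le|\nu'_a-\nu'_b|\le(1+6\zeta^{-2})(e+4h).$$
Hence $e\ge2h$. As $i$ has fewer than $h$ neighbours in $V$, it has at least $h$ neighbours in $S=\Delta\setminus V$.

This holds for every $i\in S$. The norm test of Step 3 now gives
$$h\,\#S\le\mathbf 1_S^\top A\mathbf 1_S\le\rho(\#S)^2+\tfrac h2\#S\le\big(\sqrt d+\tfrac h2\big)\#S.$$
Therefore $S$ is empty. ∎

Take a global minimizer of (1) that is a labelling with connectivities in $\mathcal G$. Its lift satisfies the constraint of Step 5. If that test is passed, Lemma B.1 places the minimizer among the candidates of Step 4. Hence $\mathcal J_0=\min\mathcal J$, which proves (a).

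### B.2 The undecided nodes form small components

Let $\nu^*=\nu(z,\Theta^*)$ and $V^*=V(z,\nu^*,h)$.

**Lemma B.2.** *With probability $1-o(1)$:*

1. *every set of $k\le N/d^5$ nodes spans at most $2k$ edges;*
2. *$\#V^*\le N/d^{20}$;*
3. *every component of the graph induced on $V^*$ has at most $\log N$ nodes.*

*Proof.* Item 1 fails with probability at most
$$\sum_{k\le N/d^5}\Big(\frac{eN}k\Big)^k\Big(\frac{ek\rho}4\Big)^{2k}\le\sum_{k\le N/d^5}\big(2(k/N)^{3/5}\big)^k=o(1).$$

Fix a node $i$ and a set of other nodes. Count the neighbours of $i$ in that set, cluster by cluster. By Bernstein's inequality, some count deviates from its mean by more than $h/2$ with probability at most
$$2Ke^{-h^2/(10d)}\le d^{-39}. \tag{16}$$
By (11), the number $k_0$ of seeds is therefore at most $N/d^{26}$ with probability $1-o(1)$. If $k_0\ge1$ and the construction of $V^*$ reached $2k_0$ nodes, these would span at least $hk_0>4k_0$ edges. This contradicts item 1, and item 2 follows.

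Let $S$ be a component with $k$ nodes. By item 1, at least $k/2$ of them have at most 8 neighbours in $S$. These nodes must be seeds. Their neighbour counts outside $S$ thus deviate from the mean by more than $h-8-\rho k\ge h/2$.

For a fixed set $S$, these deviations are independent of each other and of the edges inside $S$. Take a union bound over $S$, a spanning tree of $S$, and the deviating nodes. By (16), the probability that such a set of size $k$ exists is at most
$$\binom Nk\,k^{k-2}\rho^{k-1}\,2^k\,d^{-39k/2}\le N(2e\,d^{-18})^k.$$
The sum over $k>\log N$ is $o(1)$. ∎

### B.3 The algorithm succeeds

Work on the events of Appendix A and Lemma B.2, and align the labels of $\hat z$ with $z$.

**Step 1.** By Theorem 1(b), $\hat K=K$ and $\hat z$ has at most $Ne^{-I/2}\le N/d^{20}$ errors. Moreover,
$$N|\hat\Theta_{ab}-\bar\Theta_{ab}|\le C\|\hat P-\bar P\|_F+Cd\,\mathrm{err}(\hat z,z)\le1.$$
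With (12), this shows that $|\nu_a(\sigma,\hat\Theta)-\nu^*_a|\le h$ for any $\sigma$ with at most $N/d^{20}$ errors. By (6), (10) and A3,
$$|\nu^*_a-\nu^*_b|\ge c\sqrt{dI}\ge50h/\zeta^2\qquad(a\ne b). \tag{17}$$

**Step 2.** Let $\Delta$ and $\Delta'$ be the misclassified nodes outside $V^*$ before and after one update. Assume inductively that $\#\Delta\le N/d^{20}$.

A node $i\notin V^*$ with fewer than $h$ neighbours in $\Delta$ has $|x_i(\sigma)-\nu^*_{z_i}|\le3h$. By (17), it receives its true label. So each node of $\Delta'$ has at least $h$ neighbours in $\Delta$.

Suppose that $\#\Delta'>\#\Delta/2$, and pick $k=\lfloor\#\Delta/2\rfloor+1$ nodes of $\Delta'$. Together with $\Delta$ they form a set of at most $3k$ nodes spanning at least $hk/2>6k$ edges. This contradicts Lemma B.2. The error set therefore halves at each update, and $\tilde z=z$ outside $V^*$.

Consequently $|x_i(\tilde z)-\tilde\nu_{\tilde z_i}|\le3h$ for $i\notin V^*$. Since $V^*$ is closed under the growth rule, $V\subseteq V^*$. Comparing entries, and using that $\Pi_{\tilde z}-\Pi$ has rank at most $2K$, we also get
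$$\|\tilde P-\bar P\|_F^2\le1+2\rho^2N\,\#V^*\le2,\qquad\|\Pi_{\tilde z}-\Pi\|_*\le C\sqrt{\#V^*/N}\le1/d. \tag{18}$$

**Step 3.** The tests on cluster sizes, centres and components follow from Lemma B.2 and (17). Nodes outside $V$ have degree at most $2d$. So by Lemma A.3, (12) and (18),
$$\|(A-\tilde P)_{V^c\times V^c}\|\le\|A^\circ-P\|+\|P-\tilde P\|_F\le C\sqrt d\le h/2.$$

**Steps 4 and 5.** Consider any feasible pair with $\Phi-\operatorname{tr}U\le\mathcal J(z,\bar\Theta)$. The left-hand side of (5) is then at most $\operatorname{tr}(U-\bar U)$. Since $\bar U\Pi^\perp=0$, (8) gives
$$\operatorname{tr}(U-\bar U)=\operatorname{tr}\Pi(U-\bar U)+\operatorname{tr}\Pi^\perp(U-B\bar U)\le\big(\sqrt K+\sqrt t\big)\sqrt{v_u}\le C\sqrt{(K+t)\mathcal D}.$$
Inserting this in (5) and absorbing terms yields
$$\mathcal D+\lambda N(s+t)\le C(R+1). \tag{19}$$
By (18), (19) and A3,
$$\Psi\le d(s+t)+2d\|\Pi_{\tilde z}-\Pi\|_*+4\rho\mathcal D+2\|\tilde P-\bar P\|_F^2\le C\le\sqrt d/4-1.$$

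This bound applies to the lift of a global minimizer of (1). By Lemma B.1, $\mathcal J_0=\min\mathcal J\le\mathcal J(z,\bar\Theta)$. The bound therefore applies to every pair considered in Step 5, and the test is passed.

Finally, the output $\sigma$ has $K$ clusters, and its lift satisfies (19) with $s+t=\|\Pi_\sigma-\Pi\|_F^2$. By Lemma A.4 and $\lambda\ge C_*$, its number of errors is at most $\frac12\big(Ne^{-(1-\varepsilon)I}+1\big)$. Being an integer, this number is at most $Ne^{-(1-\varepsilon)I}$. ∎
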